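# The Continuous Gauss–Newton Method at Singular Solutions of Analytic Equations: Convergence Without a Source Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The continuous regularized Gauss–Newton method is studied near a solution of a real analytic equation in Hilbert space at which the derivative has a finite-dimensional kernel and a closed range. The solution may be nonisolated and arbitrarily degenerate. It is proved that no source condition is needed. If the regularization function $\alpha(t)$ tends to zero and $0\le-\dot\alpha/\alpha\le2$, then the residual is $O(\sqrt{\alpha(t)})$ for every initial point near the solution. If $\alpha$ is also tame, for example a power or an exponential, then the trajectory has finite length and converges to a solution. The constant $2$ is sharp. The result does not pass to the discrete method: for a polynomial system in three unknowns, the iteratively regularized Gauss–Newton method with geometrically decreasing parameters leaves a fixed ball from almost every nearby initial point.

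## 1. Introduction

Consider the equation
$$\varphi(x)=0,\tag{1.1}$$
where $\varphi$ maps an open subset of a real Hilbert space $H_1$ into a real Hilbert space $H_2$. Denote the set of solutions by $Z$ and closed balls by $B(x,R)$. Our standing assumption is the following.

**Condition A.** Equation (1.1) has a solution $\hat x$ near which $\varphi$ is real analytic, and $\varphi'(\hat x)$ has a finite-dimensional kernel and a closed range.

This holds at every solution of an analytic equation with finitely many unknowns, whatever the data space. It also holds for analytic Fredholm equations, such as semilinear elliptic problems at bifurcation points. Nothing is assumed about the rank of $\varphi'$ near $\hat x$ or about the higher derivatives, and $Z$ may be a singular variety.

If $\varphi'(\hat x)$ is boundedly invertible, the continuous Newton method [6] converges locally and its residual decays like $e^{-t}$. For the case where it is not invertible, Bakushinskii [3] introduced the iteratively regularized Gauss–Newton method
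$$x_{k+1}=x_k-[\varphi'^*(x_k)\varphi'(x_k)+\alpha_kI]^{-1}[\varphi'^*(x_k)\varphi(x_k)+\alpha_k(x_k-x_0)].\tag{1.2}$$
Airapetyan, Ramm and Smirnova [2] constructed its continuous analog. Their convergence theorem requires $-\dot\alpha/\alpha<1$ and the source condition
$$\hat x-x_0=\varphi'^*(\hat x)\varphi'(\hat x)v,\qquad \|v\|\text{ small}.\tag{1.3}$$
If $\varphi'(\hat x)$ has a kernel, (1.3) confines $x_0$ to a proper affine subspace which depends on the unknown solution. Remark 2.4 of [2] regards some restriction of this type as unavoidable when $\varphi'^*\varphi'$ is not boundedly invertible. Later work weakened or removed (1.3) under structural conditions such as the tangential cone condition or range invariance; see [4, 10, 11]. These conditions fail already for $\varphi(x)=x^2$.

For other methods the situation at singular solutions is as follows. Newton's method converges from starlike domains under nondegeneracy conditions on higher derivatives [8]. The Levenberg–Marquardt method converges under an error bound [17], and for analytic systems if its parameter is restricted in terms of a Łojasiewicz exponent [1]. Analytic gradient flows converge [13, 14], but in general only at a power rate. To our knowledge, no convergence theorem for the method of [2] covers arbitrary singular solutions.

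We prove three results.

1. Under Condition A the continuous method converges from a full neighborhood of $\hat x$, for all power regularization functions and for $\alpha(t)=\alpha_0e^{-\beta t}$ with $0<\beta\le2$. For $\beta=2$ the residual is $O(e^{-t})$, as for the continuous Newton method at a regular solution.
2. This fails for every $\beta>2$.
3. It also fails for (1.2) with geometrically decreasing $\alpha_k$. So in this class of equations the discrete method needs a source-type restriction and its continuous analog does not.

The main idea is that on the graph of $\varphi/\sqrt{\alpha(t)}$ the method is a gradient flow on a moving manifold. Its potential is nonnegative when $-\dot\alpha/\alpha\le2$, and analyticity makes the normal velocity of the manifold integrable in time.

Several ingredients come from earlier work. The damped Gauss–Newton matrix is interpreted as the metric of a graph in [15]. The reduction to finite dimensions follows Simon [14]. Lemma 3.2 is a variant of an argument of Daniilidis and Drusvyatskiy [5]. Lemma 3.5 adapts Kurdyka's method of curves of minimal gradient [12] to moving manifolds. For recent length estimates for autonomous definable gradient flows see [7].

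Section 2 states the results. Section 3 proves the convergence theorem. Section 4 proves the two negative results and treats noisy data and decreasing step sizes.

## 2. Continuous Gauss–Newton Method and Main Theorems

**Definition 2.1.** A positive function $\alpha\in C^1[0,\infty)$ is *admissible* if $\alpha(t)\to0$ as $t\to\infty$ and
$$0\le\beta(t):=-\dot\alpha(t)/\alpha(t)\le2 .$$
A set or a function is *tame* if it is definable in the o-minimal structure $\mathbb R_{\rm an,exp}$ (see [16]).

**Remark 2.2.** Functions built from $t$ and constants by arithmetic operations, real powers, $\exp$ and $\log$ are tame. Thus $\alpha_0e^{-\beta t}$ with $0<\beta\le2$ and $\alpha_0(t_0+t)^{-m}$ with $0<m\le2t_0$ are admissible and tame. These are the types of functions tested in [2].

We allow the reference element $a$ to differ from the initial point; in [2], $a=x_0$. The method is the Cauchy problem
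$$\dot x=F(t,x),\qquad x(0)=x_0,\tag{2.1}$$
$$F(t,x):=-[\varphi'^*(x)\varphi'(x)+\alpha(t)I]^{-1}[\varphi'^*(x)\varphi(x)+\alpha(t)(x-a)].$$

**Theorem 2.3.** *Let Condition A hold and let $\alpha$ be admissible. For every sufficiently small $R>0$ there is $\rho>0$ such that the following holds for all $x_0,a\in B(\hat x,\rho)$.*

(i) *The solution of (2.1) exists on $[0,\infty)$, stays in $B(\hat x,2R)$, and satisfies $\|\varphi(x(t))\|\le R\sqrt{\alpha(t)}$.*

(ii) *One has $\operatorname{dist}(x(t),Z)=O(\alpha(t)^{\lambda/2})$, where $\lambda>0$ depends only on $\varphi$ and $\hat x$. If $\hat x$ is isolated in $Z$, then $x(t)\to\hat x$ at this rate.*

(iii) *If $\alpha$ is also tame, then $\int_0^\infty\|\dot x\|\,dt<\infty$ and $x(t)$ converges to a solution $x_\infty$. Moreover,*
$$x_\infty-a=\lim_{j\to\infty}\varphi'^*(x(t_j))w_j\quad\text{for some }t_j\to\infty,\ w_j\in H_2 .\tag{2.2}$$

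Thus a limiting form of the source condition appears as a conclusion.

**Remark 2.4.** No part of Condition A can simply be omitted. If $\varphi'^*(b)\varphi(b)=0\ne\varphi(b)$, then the trajectory with $x_0=a=b$ is constant. Such points $b$ accumulate at $\hat x=0$ for

- the $C^\infty$ function $e^{-1/x^2}\sin(1/x)$;
- the map $(x_j)\mapsto(x_j/j-x_j^2/2)$ in $\ell^2$, whose derivative at $0$ is injective with nonclosed range;
- the functional $\sum_j\big(x_j^2/(2j)-x_j^3/3\big)$ on $\ell^2$, whose derivative at $0$ has an infinite-dimensional kernel.

In the last two cases $b$ is the $j$-th unit vector divided by $j$.

The constant $2$ in Definition 2.1 is the best possible.

**Theorem 2.5.** *Let $\alpha(t)=\alpha_0e^{-\beta t}$ with $\beta>2$. Take an integer $m\ge2$ with $2+2/m<\beta$, and let*
$$\varphi(u,v)=(u^m,\ u^{m+1}v).$$
*If $x_0$ and $a$ have positive coordinates, then the solution of (2.1) does not converge to a solution of (1.1).*

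Now apply to (2.1) an explicit Runge–Kutta scheme with a fixed step $\tau>0$:
$$x_{k,1}=x_k,\qquad x_{k,i+1}=x_k+\tau\sum_{j=1}^ib_{ij}F(k\tau+c_j\tau,x_{k,j})\quad(1\le i\le q),\qquad x_{k+1}=x_{k,q+1}.\tag{2.3}$$
We assume that all $b_{ii}\ne0$. This covers the Euler and midpoint schemes used in [2] and the classical fourth order scheme. Euler's scheme with $\tau=1$ and $a=x_0$ is (1.2).

**Theorem 2.6.** *Let $\alpha(t)=\alpha_0e^{-\beta t}$ with $\beta>0$, and let*
$$\varphi(u,v,w)=\big(v-u^2,\ (v-u^2)^2(1+w),\ u^6\big).$$
*For each scheme (2.3) and each $\tau>0$ there is $R_1>0$ with the following property. If $|a|\le1$ and $a_1\ne0$, then for every $x_0$ infinitely many of the points $x_{k,i}$ lie outside $B(0,R_1)$.*

*In particular, the iterates (1.2) with $\alpha_k=\alpha_0e^{-\beta k}$ leave a fixed ball around the solution $0$ whenever the first coordinate of $x_0$ is not zero.*

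## 3. Proof of Theorem 2.3

Lemma 3.1 rewrites (2.1) on a moving graph. Lemmas 3.2 and 3.3 bound the normal velocity of this graph, which keeps the trajectory in a ball (Lemma 3.4). Lemmas 3.5 and 3.6 then bound its length.

For use in Section 4 we consider continuous, piecewise $C^1$ solutions of the perturbed problem
$$\dot x=F(t,x)+d(t),\qquad x(0)=x_0.\tag{3.1}$$
The letters $c,C$ denote positive constants, and $f\asymp g$ means $cg\le f\le Cg$.

Put $\varepsilon=\sqrt\alpha$ and $\kappa=1-\beta/2\in[0,1]$. In $H_1\times H_2$ let
$$X=(x-a,0),\qquad Y=(0,\varphi(x)/\varepsilon),\qquad z=X+Y.$$
As $x$ varies, $z$ runs over a manifold $\Gamma_\varepsilon$. Its tangent space is the range of the operator $Eh=(h,\varphi'(x)h/\varepsilon)$. Let $P$ be the orthogonal projector onto this space, and put
$$n=(I-P)Y,\qquad g=P(X+\kappa Y),\qquad D=Ed .$$
The vector $g$ is the gradient of $\frac12\|X\|^2+\frac\kappa2\|Y\|^2$ on $\Gamma_\varepsilon$.

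**Lemma 3.1.** *Along a solution of (3.1), almost everywhere,*
$$\dot z=-g+\tfrac\beta2n+D,\tag{3.2}$$
$$\frac d{dt}\|z\|\le\beta\|n\|+\|D\|.\tag{3.3}$$

**Proof.** We have $\alpha E^*E=\varphi'^*\varphi'+\alpha I$ and $\alpha E^*z=\varphi'^*\varphi+\alpha(x-a)$. Hence $EF=-E(E^*E)^{-1}E^*z=-Pz$. Since $\dot\varepsilon=-\beta\varepsilon/2$,
$$\dot z=E\dot x+\tfrac\beta2Y=-Pz+\tfrac\beta2Y+D.$$
Substituting $Y=PY+n$ gives (3.2). Next,
$$\|Y\|^2=(z,Y)=(Pz,Y)+(z,n)\le\tfrac12\|Pz\|^2+\tfrac12\|Y\|^2+\|z\|\,\|n\|,$$
so $\|Y\|^2\le\|Pz\|^2+2\|z\|\|n\|$. Therefore
$$(z,\dot z)\le-\kappa\|Pz\|^2+\|z\|\,(\beta\|n\|+\|D\|).$$
Since $\kappa\ge0$, this gives (3.3). $\square$

We need the following standard facts about tame sets; see [16].

- **(T1)** Tameness is preserved by first-order definitions, in particular by taking suprema and derivatives. A function analytic near a compact semialgebraic set is tame on that set. A tame subset of $\mathbb R$ is a finite union of points and intervals.
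- **(T2)** A tame family of nonempty sets has a tame selection.
- **(T3)** In a tame family of functions of one variable, the domain of each function $f$ splits into a uniformly bounded number of points and intervals on which $f$ is $C^1$ and monotone. Hence $\int|f'|\le C\sup|f|$ with one constant for the whole family.
- **(T4)** Let finitely many tame subsets of the $(t,r)$-plane and tame maps on them be given. For large $t_*$ the half-plane $t>t_*$ splits into finitely many graphs of tame $C^2$ functions of $t$ and the open bands which they bound. This can be done so that each given set meets the half-plane in a union of pieces and each given map is $C^2$ on the pieces of its domain.
- **(T5)** A function of $\varepsilon$ definable in $\mathbb R_{\rm an}$, that is, without the exponential, either vanishes near $0+$ or is asymptotic to a multiple of a power of $\varepsilon$.

A *moving manifold* over an open interval $J$ is a tame $C^1$ submanifold $M\subset\mathbb R^N\times J$ on which the function $t$ has no critical points and whose slices $M_t$ lie in a fixed ball. Its *normal velocity* at $(s,t)$ is the vector $\nu\perp T_sM_t$ such that $(\nu,1)$ is tangent to $M$. For a $C^1$ function $V$ on $M$, let $\nabla V$ be the gradient of $V(\cdot,t)$ on $M_t$, and let $V^\circ=dV(\nu,1)$. Along a curve $s(t)\in M_t$ the normal component of $\dot s$ equals $\nu$, and
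$$\frac d{dt}V(s(t),t)=(\nabla V,\dot s)+V^\circ.\tag{3.4}$$

**Lemma 3.2.** *Let a set $G\subset M$, a function $Q:G\to[0,\infty)$ and a bounded map $\pi:G\to\mathbb R^l$ be tame. Suppose that $Q\le|\frac d{dt}\pi|$ almost everywhere along every tame $C^1$ arc $(\gamma(t),t)$ in $G$. Put $h(t)=\sup_{G_t}Q$, with $h(t)=0$ if $G_t$ is empty. Then $h$ is finite outside a finite set, tame, and integrable on $J$. In particular, $\sup_{M_t}|\nu|$ is integrable on $J$.*

**Proof.** For $K>0$ and $G_t\neq\emptyset$, choose $\gamma_K(t)\in G_t$ at which $Q\ge\frac12\min(h(t),K)$. By (T2) the choice can be made tame in $(K,t)$. By (T3),
$$\int_J\min(h,K)\,dt\le2\int\Big|\frac d{dt}\pi(\gamma_K(t),t)\Big|\,dt\le C,$$
where $C$ does not depend on $K$. Let $K\to\infty$. The tame set $\{h=\infty\}$ has measure zero, so it is finite. For the last claim take $Q=|\nu|$ and $\pi(s,t)=s$. $\square$

Next we introduce coordinates on $\Gamma_\varepsilon$ which are uniform in $\varepsilon$. Let $\mathcal K$ and $\mathcal R$ be the kernel and the range of $\varphi'(\hat x)$, with orthogonal projectors $P_{\mathcal K}$ and $P_{\mathcal R}$. By the inverse function theorem, the map
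$$x\mapsto(\xi,\eta)=(P_{\mathcal K}(x-\hat x),\ P_{\mathcal R}\varphi(x))$$
has an analytic local inverse $x=\chi(\xi,\eta)$.

Put $\psi_0(\xi)=\varphi(\chi(\xi,0))\in\mathcal R^\perp$. The ring of analytic germs at $0\in\mathcal K$ is Noetherian. So there are orthonormal $f_1,\dots,f_l\in\mathcal R^\perp$ such that every germ $(\psi_0,f)$, $f\in\mathcal R^\perp$, belongs to the ideal generated by the functions $\psi_j=(\psi_0,f_j)$. With $\psi=(\psi_1,\dots,\psi_l)$, we claim that
$$\psi_0(\xi)=S(\xi)\psi(\xi),$$
where $S(\xi):\mathbb R^l\to\mathcal R^\perp$ is linear, depends analytically on $\xi$, and satisfies $(S(\xi)\omega,f_j)=\omega_j$.

To see this, expand $\psi_0-\sum_j\psi_jf_j=\sum_iu_if_i'$ in a countable orthonormal system orthogonal to the $f_j$. By the mean value inequality, $\sum_i\sup_\Delta|u_i|^2<\infty$ on every small complex polydisc $\Delta$. We use the division theorem with bounds [9, Ch. II, §D]. It gives an arbitrarily small closed polydisc $\Delta$ on which every holomorphic $u$ with germ in the ideal can be written as $\sum_jc_j\psi_j$, with $c_j$ holomorphic and $\sup_\Delta|c_j|\le C\sup_\Delta|u|$. Apply this to each $u_i$. The series $\sum_ic_{ij}f_i'$ converge uniformly on $\Delta$. Taking their real parts and adding $f_j$ gives the columns of $S$.

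By Taylor's formula in $\eta$,
$$\varphi(\chi(\xi,\eta))=\eta+S(\xi)\psi(\xi)+L(\xi,\eta)\eta,\tag{3.5}$$
where the linear operator $L(\xi,\eta):\mathcal R\to\mathcal R^\perp$ is analytic in $(\xi,\eta)$. For $s=(\xi,\omega)\in\mathcal K\times\mathbb R^l$ and $\zeta\in\mathcal R$, define
$$\Theta(s,\zeta,\varepsilon)=\big(\chi(\xi,\varepsilon\zeta)-a,\ \ \zeta+S(\xi)\omega+L(\xi,\varepsilon\zeta)\zeta\big).$$
Fix small $r_0,\varepsilon_0>0$ such that, on the set $|\xi|,|\omega|\le2r_0$, $\|\zeta\|\le1$, $|\varepsilon|\le2\varepsilon_0$, the map $\Theta$ is analytic with bounded derivatives up to order three and $\|S(\xi)\omega\|\le\frac14$. The sets
$$N_\varepsilon=\{(\xi,\omega):\ |\xi|<r_0,\ |\omega|<r_0,\ \omega=\psi(\xi)/\varepsilon\},\qquad0<\varepsilon<\varepsilon_0,$$
form a moving manifold with parameter $\varepsilon$. By (3.5), $\Theta(s,\zeta,\varepsilon)\in\Gamma_\varepsilon$ for $s\in N_\varepsilon$. Let $\Theta'$ be the differential of $\Theta$ in $(s,\zeta)$.

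**Lemma 3.3.** *There is $\theta\in(0,1]$ such that the normal velocity of $N_\varepsilon$ is at most $C\varepsilon^{\theta-1}$. Let $R$ be small, $0<\varepsilon<\varepsilon_0$, $x\in B(\hat x,2R)$ and $\|Y\|\le R$. Then $z=\Theta(s,\zeta,\varepsilon)$ for some $s\in N_\varepsilon$ and $\|\zeta\|<1$. The operator $\Theta'$ maps $T_sN_\varepsilon\times\mathcal R$ onto $T_z\Gamma_\varepsilon$, and*
$$\|\Theta'u\|\asymp\|u\|,\qquad\|n\|\le C\varepsilon^\theta.\tag{3.6}$$
*The constants do not depend on $x$, $a$ or $\varepsilon$.*

**Proof.** The normal velocity $\nu$ of $N_\varepsilon$ is the normal component of $(0,-\omega/\varepsilon)$. So $k(\varepsilon)=\sup_{N_\varepsilon}|\nu|$ is at most $r_0/\varepsilon$ and is definable in $\mathbb R_{\rm an}$. It is integrable by Lemma 3.2. Hence (T5) gives $k(\varepsilon)\le C\varepsilon^{\theta-1}$.

From $\Theta(s,\zeta,\varepsilon)=(x-a,y)$ one recovers in turn
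$$\xi=P_{\mathcal K}(x-\hat x),\qquad\zeta=P_{\mathcal R}y,\qquad\omega_j=(y-L(\xi,\varepsilon\zeta)\zeta,f_j).$$
This left inverse of $\Theta$ has a uniformly bounded derivative, so $\|\Theta'u\|\asymp\|u\|$. For $y=\varphi(x)/\varepsilon$ these formulas give $\omega=\psi(\xi)/\varepsilon$ and $|\xi|+|\omega|+\|\zeta\|\le CR$. This proves the representation of $z$. The map $(\xi,\zeta)\mapsto\chi(\xi,\varepsilon\zeta)$ is a local diffeomorphism, which gives the claim about tangent spaces.

Finally, move $s$ with velocity $\nu$ as $\varepsilon$ varies, keeping $\zeta$ fixed. The point $\Theta(s,\zeta,\varepsilon)\in\Gamma_\varepsilon$ then has speed at most $C(1+k(\varepsilon))$. For any curve $z(\varepsilon)\in\Gamma_\varepsilon$, the normal component of $dz/d\varepsilon$ is $-n/\varepsilon$. Thus $\|n\|\le C\varepsilon(1+k(\varepsilon))\le C\varepsilon^\theta$. $\square$

**Lemma 3.4.** *For small $R$ there is $\rho\in(0,R/4)$ with the following property. Let $x_0,a\in B(\hat x,\rho)$, and let $x:[0,T)\to B(\hat x,2R)$ solve (3.1) with $\int_0^T\|D\|\,dt\le\rho$. Then $\|z(t)\|<R$ on $[0,T)$.*

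**Proof.** Let $C$ be the constant in (3.6). Choose $t_1$ such that $\varepsilon(t_1)<\varepsilon_0$ and
$$C\int_{t_1}^\infty\beta\varepsilon^\theta\,dt=\frac{2C}\theta\,\varepsilon(t_1)^\theta\le\frac R2 .$$
On $[0,t_1]$ use (3.3) with $\|n\|\le\|z\|$. This gives $\|z(t)\|\le e^{2t_1}(\|z(0)\|+\rho)$, which is at most $R/4$ for small $\rho$. For $t\ge t_1$, as long as $\|z\|\le R$, inequalities (3.3) and (3.6) give $\|z(t)\|\le R/4+R/2+\rho<R$. So $\|z\|$ never reaches $R$. $\square$

We can now prove (i) and (ii). On $B(\hat x,2R)$ the function $F$ is bounded and Lipschitz in $x$, locally uniformly in $t$. By Lemma 3.4 with $d=0$, the solution of (2.1) stays in the smaller ball $B(\hat x,R+\rho)$. Hence it is global. The inequality $\|Y\|<R$ is the residual bound in (i).

By (3.5), $\|\eta\|+|\psi(\xi)|\le C\|\varphi(x)\|$. The Łojasiewicz inequality [13] gives $\operatorname{dist}(\xi,\psi^{-1}(0))\le C|\psi(\xi)|^\lambda$ near $0$, for some $\lambda\in(0,1]$. Since $\chi(\xi',0)\in Z$ whenever $\psi(\xi')=0$, we get
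$$\operatorname{dist}(x,Z)\le C\|\varphi(x)\|^\lambda,\qquad x\in B(\hat x,2R).\tag{3.7}$$
This proves (ii).

It remains to exclude an endless drift along $Z$.

**Lemma 3.5.** *Let $M$ be a moving manifold over $(t_*,\infty)$, let $V$ be a tame $C^1$ function on $M$, and let $b\ge0$ be a tame integrable function of $t$. Suppose that a locally Lipschitz curve $s(t)\in M_t$ satisfies*
$$(\nabla V,\dot s)\le-c|\nabla V|^2+b^2\quad\text{a.e.},\tag{3.8}$$
*where $0<c\le1$. Then $|\nabla V(s(t),t)|$ is integrable near $t=\infty$.*

**Proof.** We may increase $t_*$ finitely many times. Write $p=|\nabla V|$. On the set $\Sigma=\{(t,r):r\in V(M_t,t)\}$ put
$$\mu(t,r)=\inf\{p(s,t):\ s\in M_t,\ V(s,t)=r\}.$$

For fixed $t$, the function $\mu(t,\cdot)$ cannot vanish on an interval. Otherwise (T2) would give a tame family $\gamma_K(r)\in M_t$ with $V=r$ and $p\le1/K$. Differentiating $V=r$ gives $|\gamma_K'|\ge K$, which contradicts (T3) for large $K$.

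Where $\mu>0$, choose a tame $\gamma(t,r)\in M_t$ with $V=r$ and $p\le2\mu$. The same differentiation gives $|\partial_r\gamma|\ge1/(2\mu)$. Apply (T4) to make $\gamma$ of class $C^2$, and apply it again to fix the largest coordinate of $\partial_r\gamma$ and its sign. Then $\Sigma$ is a finite union of graphs and bands. On each band $\mu>0$, and one of the functions $\pm2\sqrt N\gamma_i$, denoted by $w(t,r)$, is bounded, tame and $C^2$, and satisfies
$$\mu w_r\ge1.\tag{3.9}$$
It is enough to integrate $p$ over the times when $(t,V(s(t),t))$ lies in one given piece.

*Case of a graph $r=\bar r(t)$.* Along arcs in $G=\{V=\bar r,\ p>0\}$, formula (3.4) gives $|\bar r'-V^\circ|\le p|\dot\gamma|$. By Lemma 3.2, $|\bar r'-V^\circ|\le hp$ on $G$, with $h$ integrable. At almost every time when our curve is in $G$, we have $(\nabla V,\dot s)=\bar r'-V^\circ$. So (3.8) gives $cp^2\le hp+b^2$, and therefore $p\le(h+b)/c$.

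*Case of a band.* Let $G$ be the part of $M$ where $(t,V)$ lies in the band, and let $W=w(t,V)$. By (3.9), $|\nabla W|=pw_r\ge1$. Along arcs in $G$, formula (3.4) gives $|W^\circ|/|\nabla W|\le|\dot W|+|\dot\gamma|$. Lemma 3.2 with $\pi=2(s,W)$ yields $|W^\circ|\le hpw_r$, with $h$ tame and integrable. Put $\sigma=h+b$; we may assume $\sigma\in C^1$. While our curve is in $G$,
$$\dot W\le w_r(-cp^2+b^2+hp)\le w_r\Big(-\frac c2p^2+\frac{\sigma^2}c\Big).\tag{3.10}$$

In the coordinates $(t,w)$ the band has the form $w_-(t)<w<w_+(t)$. The functions $w_\pm$ are tame, satisfy $|w_\pm|\le\Lambda$ for some $\Lambda$, and may be assumed $C^1$. On the band define
$$m=\frac1{1+\sigma w_r},\qquad\vartheta_K=\min\big\{1,\ [K\min(w-w_-,\,w_+-w)-1]_+\big\}.$$
Extend $m_K(t,w)=\vartheta_Km$ by zero. This is a tame family of locally Lipschitz functions with values in $[0,1]$. By (T3) and Fubini's theorem, $q_K(t)=\int|\partial_tm_K(t,w)|\,dw$ satisfies $\int q_K\,dt\le C$ uniformly in $K$.

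Along our curve put
$$\Phi(t)=\int_{-\Lambda}^{W(s(t),t)}m_K(t,w)\,dw,$$
where the upper limit is read as $-\Lambda$ below the band and as $\Lambda$ above it. Since $m_K$ vanishes near the edges of the band, $\Phi$ is locally Lipschitz. Also $0\le\Phi\le2\Lambda$. Almost everywhere, $\dot\Phi\le q_K+m_K\dot W$ in the band and $\dot\Phi\le q_K$ outside it.

We have $mw_r=1/(\sigma+1/w_r)$ and $1/w_r\le p$. Hence $mw_r\sigma\le1$ and $mw_rp^2\ge p^2/(\sigma+p)\ge p-\sigma$. With $\vartheta_K=0$ outside the band, (3.10) now gives
$$\dot\Phi\le q_K-\frac c2\vartheta_Kp+\frac{2\sigma}c .$$
So $\int\vartheta_Kp\,dt$ is bounded uniformly in $K$. As $K\to\infty$, $\vartheta_K$ increases to $1$ on the band, and the claim follows. $\square$

**Lemma 3.6.** *In Lemma 3.4 let $T=\infty$ and let $\alpha$ be tame. Suppose that $\|D\|\le b_0(t)$, where $b_0$ is tame and integrable. Then $\|g\|$ and $\|\dot z\|$ are integrable on $[0,\infty)$.*

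**Proof.** Only large $t$ need be considered. By (T3), $\beta$ is then $C^1$ and monotone, with a limit $\beta_\infty$. The function
$$b=b_0+\beta\varepsilon^\theta+|\dot\kappa|$$
is tame and integrable, so it tends to zero. By (3.2) and (3.6), $\dot z=-g+O(b)$. It is therefore enough to show that $\|g\|$ is integrable.

Write $z(t)=\Theta(s(t),\zeta(t),\varepsilon(t))$. The sets $N_{\varepsilon(t)}$ form a moving manifold with normal velocity $O(\varepsilon^{\theta-1}|\dot\varepsilon|)=O(b)$. Let $v$ be the tangential component of $\dot s$. Then
$$\dot s=v+O(b),\qquad\Theta'(v,\dot\zeta)=-g+O(b).\tag{3.11}$$
Let $U(s,\zeta,\varepsilon,\kappa)$ be the value of $\frac12\|X\|^2+\frac\kappa2\|Y\|^2$ at the point $\Theta(s,\zeta,\varepsilon)$, where $X$ and $Y$ are its components in $H_1$ and $H_2$. Let $U'$ be the differential of $U$ in $(s,\zeta)$. Then
$$U'u=(P(X+\kappa Y),\Theta'u),\qquad u\in T_sN_\varepsilon\times\mathcal R.\tag{3.12}$$

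*Case 1: $\beta_\infty>0$.* Here $\varepsilon$ decays exponentially. On $N_{\varepsilon(t)}$ take
$$V(s)=U(s,\zeta,0,0)=\tfrac12\|\chi(\xi,0)-a\|^2 .$$
Its differential differs from $U'(s,\zeta,\varepsilon,0)$ by $O(\varepsilon)$. So (3.6) and (3.12), the latter with $0$ in place of $\kappa$, give
$$|\nabla V|+\varepsilon\asymp\|PX\|+\varepsilon .$$
Since $(X,Y)=0$, we have $(PX,Y)=-(X,n)=O(\varepsilon^\theta)$. The vector $(v,\dot\zeta)$ is bounded by (3.11). Therefore
$$(\nabla V,\dot s)=-(PX,g)+O(b\|PX\|+\varepsilon)\le-c|\nabla V|^2+C(b+\varepsilon^{\theta/2})^2 .$$
By Lemma 3.5, $|\nabla V|$ is integrable, and hence so is $\|PX\|$.

Equation (3.2) can be written as $\dot z=-PX-\kappa Y+n+D$. Its $H_2$-component gives
$$\frac d{dt}\|Y\|\le-\kappa\|Y\|+\|PX\|+\|n\|+\|D\|.$$
The last three terms are integrable, so $\kappa\|Y\|$ is integrable. Since $\|g\|\le\|PX\|+\kappa\|Y\|$, this case is proved.

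*Case 2: $\beta_\infty=0$.* Here $(\varepsilon,\kappa)\to(0,1)$. At these limit values
$$U=\tfrac12\|\chi(\xi,0)-a\|^2+\tfrac12\|\zeta\|^2+\tfrac12\|S(\xi)\omega+L(\xi,0)\zeta\|^2 .$$
This function is uniformly convex in $\zeta$. Its values for $\|\zeta\|\ge\frac12$ exceed its value at $\zeta=0$ by at least $\frac18-\frac1{32}$. So for $(\varepsilon,\kappa)$ near $(0,1)$, the function $U$ is uniformly convex on $\|\zeta\|\le1$ and has a unique minimizer $\zeta_*$, which is interior. By the implicit function theorem, the minimum value $U_0(s,\varepsilon,\kappa)$ is analytic for $|\xi|,|\omega|<2r_0$. It is therefore tame for $|\xi|,|\omega|\le r_0$ and $(\varepsilon,\kappa)$ in a small closed disc around $(0,1)$.

The function $Q=U-U_0$ is nonnegative and vanishes at $\zeta=\zeta_*$. Hence its full differential $dQ$ in $(s,\zeta,\varepsilon,\kappa)$ vanishes there. With $r=\sqrt Q$ we obtain
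$$r\asymp\|\zeta-\zeta_*\|\asymp\|\nabla_\zeta U\|,\qquad\|dQ\|\le Cr.\tag{3.13}$$
In particular, $r(t)$ is locally Lipschitz and less than some constant $\Lambda$.

On the moving manifold $N_{\varepsilon(t)}\times(-\Lambda,\Lambda)$ take
$$V(s,r,t)=U_0(s,\varepsilon(t),\kappa(t))+r^2 .$$
Let $\nabla_s$ denote the gradient along $N_\varepsilon$. By (3.13), (3.12) and (3.6),
$$|\nabla V|\asymp|\nabla_sU_0|+r\asymp|\nabla_sU|+\|\nabla_\zeta U\|\asymp\|g\|.$$
By (3.11)–(3.13),
$$(\nabla V,(\dot s,\dot r))=(\nabla_sU_0,v)+\frac{dQ}{dt}=U'(v,\dot\zeta)+O(rb)=-\|g\|^2+O(b\|g\|).$$
Thus (3.8) holds for the curve $(s,r)$, with $Cb$ in place of $b$. By Lemma 3.5, $\|g\|$ is integrable. $\square$

Apply Lemma 3.6 with $d=0$. Since $\|\dot x\|\le\|\dot z\|$, the trajectory has finite length. Its limit solves (1.1) by (i).

Choose $t_j\to\infty$ with $g(t_j)\to0$. The vector $X+\kappa Y-g$ is normal to $\Gamma_\varepsilon$, so it has the form $(\varphi'^*(x)w,-\varepsilon w)$. Its first component at the times $t_j$ gives (2.2). Theorem 2.3 is proved. $\square$

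## 4. Choice of the Regularization Function and of the Difference Scheme

**Proof of Theorem 2.5.** Equation (2.1) is equivalent to
$$\varphi'^*(\varphi'\dot x+\varphi)+\alpha(\dot x+x-a)=0.\tag{4.1}$$
On the line $u=0$ we have $\varphi'=0$ and $\dot u=a_1>0$. Hence $u(t)>0$ for all $t$. Put
$$p=\frac{\dot u}u,\qquad\vartheta=\frac\alpha{\alpha+u^{2m+2}},\qquad Q=\dot v+v+(m+1)pv .$$
Then $\varphi'\dot x+\varphi=\big(u^m(mp+1),\,u^{m+1}Q\big)$. The second component of (4.1) gives $Q=\vartheta\,((m+1)pv+a_2)$, that is,
$$\dot v=-\big[1+(1-\vartheta)(m+1)p\big]v+\vartheta a_2.\tag{4.2}$$
In particular, $v(t)>0$. The first component of (4.1), multiplied by $u$, gives
$$p=\frac{-mu^{2m}-(m+1)\vartheta a_2u^{2m+2}v+\alpha u(a_1-u)}{m^2u^{2m}+(m+1)^2\vartheta u^{2m+2}v^2+\alpha u^2}.\tag{4.3}$$

Suppose that $x(t)$ converges to a solution. Then $u\to0$ and $v$ is bounded. The last term in the numerator of (4.3) is eventually positive, so $p\ge-1/m-o(1)$. Hence $u\ge\exp(-t/m-o(t))$.

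Since $\beta>(2m+2)/m$, it follows that $\alpha/u^{2m+2}\to0$. Thus $\vartheta\to0$, and (4.3) gives $p\to-1/m$. Now (4.2) yields $\dot v\ge(1/m-o(1))v$. So $v\to\infty$, a contradiction. $\square$

**Proof of Theorem 2.6.** Put $s=v-u^2$. For $h\in\mathbb R^3$ put $\sigma=h_2-2uh_1$. The vector $h=F(t,x)$ minimizes
$$(s+\sigma)^2+\big((s^2+2s\sigma)(1+w)+s^2h_3\big)^2+(u^6+6u^5h_1)^2+\alpha|x+h-a|^2.\tag{4.4}$$
The first three terms vanish for $h_1=-u/6$, $\sigma=-s$, $h_3=1+w$. So for $|x|,|a|\le1$ the minimum is at most $C\alpha$, and the minimizer satisfies
$$|s+\sigma|+s^2|h_3-1-w|+|u|^5|u+6h_1|\le C\sqrt\alpha.\tag{4.5}$$

Suppose that $x_{k,i}\in B(0,R_1)$ for all large $k$ and all $i$. Mark quantities at the stage $x_{k,j}$ by the index $j$, and let $h^j$ be the value of $F$ there. Since $b_{ii}\ne0$, the triangular system (2.3) gives $|h^j|\le CR_1$. Fix $R_1\le\frac14$ so that $|h^j|\le\frac14$.

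Put $\eta_k=\alpha(k\tau)^{1/8}$. The values of $\alpha$ within one step are comparable. So (4.5) gives $s_j=O(\eta_k^2)$ and $\sigma_j=O(\eta_k^2)$ at every stage. The bound for $s_j$ also holds for $j=q+1$, because $x_{k,q+1}$ is the first stage of the next step.

Let $\Delta_j=u_j-u_1$. By (2.3),
$$\Delta_{i+1}=\tau\sum_{j\le i}b_{ij}h_1^j,\qquad s_{i+1}=s_1+\tau\sum_{j\le i}b_{ij}(\sigma_j+2\Delta_jh_1^j)-\Delta_{i+1}^2 .$$
Assume that $h_1^j=O(\eta_k)$ for $j<i$. These identities then give
$$\Delta_{i+1}=\tau b_{ii}h_1^i+O(\eta_k),\qquad\Delta_{i+1}^2=O(\eta_k^2+\eta_k|h_1^i|),$$
so $h_1^i=O(\eta_k)$. By induction this holds at all stages.

From now on evaluate $u$, $v$ and $h$ at $x_k$. One step changes $u$ by $O(\eta_k)$, and $\eta_k$ decreases geometrically. Hence $u=u_\infty+O(\eta_k)$ for some $u_\infty$. Since $h_1\to0$, the last term in (4.5) gives $u_\infty=0$.

The derivative of (4.4) in the direction $(1,2u,0)$ vanishes at the minimizer:
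$$6u^5(u^6+6u^5h_1)+\alpha\big[u+h_1-a_1+2u(v+h_2-a_2)\big]=0 .$$
By (4.5), the first term is $O(\eta_k^5\sqrt\alpha)=O(\alpha^{9/8})$. Dividing by $\alpha$ and letting $k\to\infty$, we obtain $a_1=0$. This contradicts the assumption. $\square$

The perturbation allowed in (3.1) gives two further positive results. In both, Condition A holds, $R$ and $\rho$ are as in Lemma 3.4, and $x_0,a\in B(\hat x,\rho)$.

**Corollary 4.1.** *Let $\alpha$ be admissible and tame. There is $c_0>0$ such that Euler's method*
$$x_{k+1}=x_k+\tau_kF(t_k,x_k),\qquad t_{k+1}=t_k+\tau_k,\qquad t_0=0,$$
*converges to a solution whenever $0<\tau_k\le c_0\,\alpha(t_k)^{5/2}(1+t_k)^{-2}$ and $t_k\to\infty$.*

**Proof.** On $B(\hat x,2R)$ we have
$$\|E\|+\|F\|+\|\partial_tF\|\le C\alpha^{-1/2},\qquad\|\partial_xF\|\le C\alpha^{-3/2}.$$
For small $c_0$ we have $\tau_k\le1$, so $\alpha(t)\asymp\alpha(t_k)$ on $[t_k,t_{k+1}]$. While the Euler polygon stays in this ball, it solves (3.1) with
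$$\|D\|\le C\tau_k\alpha^{-5/2}\le Cc_0(1+t)^{-2}.$$
Take $Cc_0\le\rho$. By Lemma 3.4 the polygon never leaves the ball and its residual tends to zero. By Lemma 3.6 it converges. $\square$

**Corollary 4.2.** *Let $\alpha(t)=\alpha_0e^{-\beta t}$ with $0<\beta\le2$, and fix $K\ge2/(\beta\rho)$. Let $x_\delta$ solve (2.1) with $\varphi-f_\delta$ in place of $\varphi$, where $f_\delta\in H_2$ and $\|f_\delta\|\le\delta<\sqrt{\alpha_0}/K$. Define $t_\delta$ by $\sqrt{\alpha(t_\delta)}=K\delta$. Then*
$$t_\delta=O(\log(1/\delta)),\qquad\operatorname{dist}(x_\delta(t_\delta),Z)=O(\delta^\lambda)$$
*as $\delta\to0$, for every exponent $\lambda$ for which (3.7) holds.*

**Proof.** The function $x_\delta$ solves (3.1) with $D=P(0,f_\delta/\varepsilon)$. Hence
$$\int_0^{t_\delta}\|D\|\,dt\le\frac{2\delta}{\beta\,\varepsilon(t_\delta)}\le\rho .$$
By Lemma 3.4, the solution exists on $[0,t_\delta]$ and $\|\varphi(x_\delta(t_\delta))\|\le RK\delta$. Now apply (3.7). $\square$

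For equations satisfying Condition A we conclude the following.

(i) Every sufficiently close initial approximation is suitable for the continuous method with an admissible tame $\alpha$.

(ii) The function $\alpha_0e^{-\beta t}$, $\beta>0$, gives local convergence for all such equations if and only if $\beta\le2$.

(iii) With this function, no explicit scheme (2.3) with a fixed step inherits the local stability of the flow for all such equations, whatever its order. With $\beta\le2$, Euler's method with suitably decreasing steps converges.

**Remark 4.3.** The rates above are measured in the time of the flow and are not operation counts. Condition A covers the gravimetry equation of [2] when the interface belongs to an analytic family with finitely many parameters, redundant parameters included. It does not cover that equation on an infinite-dimensional space of interfaces, where the derivative is compact. We do not know whether tameness of $\alpha$ can be omitted in Theorem 2.3(iii).

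## References

1. M. Ahookhosh, F. J. Aragón Artacho, R. M. T. Fleming and P. T. Vuong, Local convergence of the Levenberg–Marquardt method under Hölder metric subregularity, *Adv. Comput. Math.* **45** (2019); arXiv:1703.07461.
2. R. G. Airapetyan, A. G. Ramm and A. B. Smirnova, Continuous analog of the Gauss–Newton method, *Math. Models Methods Appl. Sci.* **9** (1999) 463–474.
3. A. B. Bakushinskii, The problem of the convergence of the iteratively regularized Gauss–Newton method, *Comput. Math. Math. Phys.* **32** (1992) 1353–1359.
4. B. Blaschke, A. Neubauer and O. Scherzer, On convergence rates for the iteratively regularized Gauss–Newton method, *IMA J. Numer. Anal.* **17** (1997) 421–436.
5. A. Daniilidis and D. Drusvyatskiy, Sweeping by a tame process, *Ann. Inst. Fourier* **67** (2017); arXiv:1412.8581.
6. M. K. Gavurin, Nonlinear functional equations and continuous analogues of iteration methods, *Izv. Vyssh. Uchebn. Zaved. Mat.* no. 5 (1958) 18–31.
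7. T. Do, A. Jentzen and B. Kuckuck, On the gradient conjecture at infinity: Finite spherical length for gradient trajectories of definable potentials, arXiv:2610.29211.
8. A. Griewank, On solving nonlinear equations with simple singularities or nearly singular solutions, *SIAM Rev.* **27** (1985) 537–563.
9. R. C. Gunning and H. Rossi, *Analytic Functions of Several Complex Variables*, Prentice-Hall, 1965.
10. B. Kaltenbacher, Convergence guarantees for coefficient reconstruction in PDEs from boundary measurements by variational and Newton type methods via range invariance, arXiv:2209.12596.
11. B. Kaltenbacher, A. Neubauer and A. G. Ramm, Convergence rates of the continuous regularized Gauss–Newton method, *J. Inverse Ill-Posed Probl.* **10** (2002) 261–280.
12. K. Kurdyka, On gradients of functions definable in o-minimal structures, *Ann. Inst. Fourier* **48** (1998) 769–783.
13. S. Łojasiewicz, *Ensembles semi-analytiques*, IHES, 1965.
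14. L. Simon, Asymptotics for a class of non-linear evolution equations, with applications to geometric problems, *Ann. of Math.* **118** (1983) 525–571.
15. M. K. Transtrum, B. B. Machta and J. P. Sethna, Geometry of nonlinear least squares with applications to sloppy models and optimization, *Phys. Rev. E* **83** (2011) 036701.
16. L. van den Dries and C. Miller, Geometric categories and o-minimal structures, *Duke Math. J.* **84** (1996) 497–540.
17. N. Yamashita and M. Fukushima, On the rate of convergence of the Levenberg–Marquardt method, *Computing Suppl.* **15** (2001) 239–249.
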